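\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\CS}{\textsc{Count-Sketch}}
\DeclareMathOperator{\Ret}{Ret}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Learned Sketches for Hessians: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
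\maketitle

\begin{abstract}
A learned \CS{} has one nonzero entry per column, in a random position. Its $n$ values are trained so that it embeds the column spaces of $N$ matrices of size $n\times d$. Li, Lin and Woodruff observed that such training speeds up the iterative Hessian sketch. We determine when the training problem can be solved perfectly. For Gaussian training matrices there is a sharp transition at $n=Nd^2/2$. Just above it, some choice of values preserves all $N$ Hessians \emph{exactly}, even with only $d$ rows, and a polynomial-time algorithm computes these values to any precision. Below it, exactness needs more than $n-2d$ rows, even if the positions are learned too. A constant factor below it, learning the values of a sketch with $O(d)$ rows leaves constant distortion. For one arbitrary matrix and learned positions, we prove the corresponding sharp condition: leverage scores at most $2/(d+1)$. Our sketches are stable. On fresh inputs at noise level $\sigma$ from a training matrix, $d$ rows give the iterative Hessian sketch convergence rate $O(\sigma)$, while an oblivious sketch needs $\Omega(d/\sigma^2)$ rows for the same distortion.
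\end{abstract}

\section{Introduction}

The expensive part of a second order method is the Hessian. When it equals $A^\top A$ for a tall matrix $A\in\R^{n\times d}$, one can use $(SA)^\top SA$ instead, where $S$ has $m\ll n$ rows. In the iterative Hessian sketch of Pilanci and Wainwright~\cite{PW16}, each step then multiplies the error by roughly the distortion of $S$ on the column space of $A$. The cheapest choice of $S$ is a \CS~\cite{CW17,CD19}, which is applied in time proportional to the number of nonzeros of $A$.

The price of small distortion is well understood for classical sketches. A sketch drawn independently of $A$ needs $\Omega(\min\{n,d/\eps^2\})$ rows for distortion $\eps$~\cite{NN14}. Sparse constructions attain this bound~\cite{Hei26}, although one nonzero per column forces a quadratic dependence on $d$ in the worst case~\cite{LL22}. Selecting and reweighting rows of a known matrix gives distortion $\eps$ with $O(d/\eps^2)$ rows~\cite{BSS12}, and distortion zero with $O(d^2)$ rows by Carath\'eodory's theorem~\cite{MJF19}.

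\paragraph{Learned Sketching.}
Indyk, Vakilian and Yuan~\cite{IVY19} proposed keeping the random positions of a \CS{} and training its values on sample inputs. Li, Lin and Woodruff~\cite{LLW21} brought this idea to Hessians, with the quality of the subspace embedding as the loss. They reported substantially faster convergence. Their theorem on smaller sketches concerns a different device, an oracle for the rows of large leverage score. For trained values their evidence is experimental. Later theory bounds the number of samples that suffices for generalization~\cite{BIW22,SO23} and studies learned positions~\cite{LLL23}. It does not say how small training can make the embedding loss.

Three basic questions about the method of~\cite{LLW21} therefore remain: (1) \emph{on how many matrices at once can the values drive the loss to zero?} (2) \emph{can such values be found efficiently, given that the problem is nonconvex?} (3) \emph{would more rows, or learned positions, raise this capacity?}

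\paragraph{Our Contributions.}
Zero loss on $N$ matrices is a system of $Nd(d+1)/2$ quadratic equations in $n$ real unknowns. We show that for Gaussian training matrices this count is the only obstruction, either to the existence of a solution or to finding one.

If $n\ge(1+d^{-c_0})Nd^2/2$, for a small absolute constant $c_0$, then a polynomial-time algorithm solves the system for uniformly random positions. This holds for every $m$ from $d$ to $d^{1+c_0}$ (Theorem~\ref{thm:main}). If $n<Nd(d+1)/2$, then there is no solution for any positions and any $m\le n-2d$ (Theorem~\ref{thm:none}). Thus the number of rows needed for exactness jumps from almost $n$ to $d$. The transition is also visible in the approximate problem. At a constant factor below the threshold, all choices of values leave constant distortion on a constant fraction of the training set (Theorem~\ref{thm:robust}). In the sense of Cover's capacity of the perceptron~\cite{Cov65}, a learned \CS{} holds $(2+o(1))n/d^2$ Hessians.

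For comparison, the system reduces to linear algebra once each row of $S$ has $Nd$ free entries, which takes $n\ge Nmd$. At our threshold a row has only a $d/(2m)$ fraction of that number, and the rows must be chosen jointly.

The same constant governs worst-case inputs when positions are learned. Every matrix with leverage scores at most $2/(d+1)$ has an exact \CS{} with $d$ rows, and this bound is sharp up to a factor $1+O(d^{-2})$ (Theorem~\ref{thm:worst}). Section~\ref{sec:ihs} gives the consequences for fresh inputs.

Our algorithm runs a random walk on the manifold of isometries. The sketch is made to follow the walk by cancelling, one step later, the part of each random increment that leaves the manifold. A row of the sketch has enough freedom for this cancellation precisely at the threshold. A Newton-type iteration then removes the remaining error. Building a solution from small, nearly orthogonal increments is an idea from spin glass optimization~\cite{Sub21,Mon19}, which Montanari and Subag~\cite{MS23} applied to random polynomial systems. We also use Golub--Kahan bidiagonalization~\cite{GK65}, Gaussian conditioning~\cite{Bol14,BM11} and Gordon's inequality~\cite{Gor85}.

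\section{Preliminaries}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $\op{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, and $\sym(B)=(B+B^\top)/2$. ``With high probability'' means with probability $1-o(1)$ as $d\to\infty$. Running times count arithmetic operations.

\paragraph{\CS-type Sketches.}
Such a sketch $S\in\R^{m\times n}$ is given by \emph{positions} $h\colon[n]\to[m]$ and \emph{values} $v\in\R^n$. Its entries are $S_{h(a),a}=v_a$, and zero elsewhere. The set $h^{-1}(b)$ is \emph{bucket} $b$.

\paragraph{Subspace Embeddings and Leverage Scores.}
Let $A\in\R^{n\times d}$ have rank $d$. The \emph{distortion} of $S$ on $A$ is the least $\eps$ such that $\norm{SAx}=(1\pm\eps)\norm{Ax}$ for all $x$. We call $S$ \emph{exact} for $A$ if the distortion is zero, that is, if $(SA)^\top SA=A^\top A$. The training loss of~\cite{LLW21} vanishes precisely in this case. The leverage scores of $A$ are the squared row norms of an orthonormal basis matrix for its column space.

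\paragraph{Gaussian Training Sets.}
A \emph{Gaussian training set} consists of independent matrices $A_1,\dots,A_N$, where $A_i$ has i.i.d.\ centered Gaussian rows with an arbitrary nonsingular covariance. Throughout, $N\le 2^{\sqrt d}$ and $D=Nd$.

Only the column spaces matter. They are uniformly distributed, and from any basis one can sample a matrix with i.i.d.\ Gaussian entries and the same column space. We therefore assume that $A=[A_1|\cdots|A_N]\in\R^{n\times D}$ has i.i.d.\ $N(0,1/D)$ entries, and we put $\Sigma_i=\frac Dn A_i^\top A_i$.

\paragraph{Gaussian Tools.}
We use three standard facts.
\begin{itemize}
\item[(G1)] A centered Gaussian vector $g$ with covariance at most $s^2I$ satisfies $|\norm g-(\E\norm g^2)^{1/2}|\le s(1+t)$ with probability at least $1-2e^{-t^2/2}$. With the same probability, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$~\cite{Ver12}. In particular $\max_i\op{\Sigma_i-I}=O(\sqrt{d/n})$ with high probability.
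\item[(G2)] Let $X$ have i.i.d.\ centered Gaussian entries, and reveal products $Xq$ and $X^\top p$ for adaptively chosen vectors. Let $Q$ and $P$ project onto the spans of the $q$'s and of the $p$'s. Given everything revealed, $(I-P)X(I-Q)$ has the law of $(I-P)\tilde X(I-Q)$ for a fresh copy $\tilde X$. The same holds jointly for independent matrices~\cite{Bol14,BM11}.
\item[(G3)] Let $\Phi(y,z)$ and $\Psi(y,z)$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\E\Phi(y,z)\Phi(y',z')\ge\E\Psi(y,z)\Psi(y',z')$, with equality whenever $y=y'$. Then for every continuous function $\tau$~\cite{Gor85},
\[
\Pr\{\forall y:\max_z\Phi(y,z)\ge\tau(y)\}\ \ge\ \Pr\{\forall y:\max_z\Psi(y,z)\ge\tau(y)\}.
\]
\end{itemize}

\section{Exact Learned Subspace Embeddings}

We first keep the positions random, as in the training procedure of~\cite{LLW21}. We then ask what changes when they are learned as well.

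\subsection{Optimizing the Values}

The following is our main theorem. Its proof is completed in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Suppose that
\[
d\le m\le d^{1+c_0}\qquad\text{and}\qquad n\ge(1+d^{-c_0})\,Nd^2/2 .
\]
Take a Gaussian training set and uniformly random positions. With high probability there are values for which $S$ is exact for all of $A_1,\dots,A_N$ and $\op S\le10\sqrt{n/m}$. With high probability Algorithm~\ref{alg} converges to such values, and it reaches distortion $\eps$ in $\poly(n,\log(1/\eps))$ time.
\end{theorem}

An untrained \CS{} has operator norm about $\sqrt{n/m}$, so exactness does not rely on large cancelling values. The next theorem, proved in Appendix~\ref{app:robust}, shows that the constant $1/2$ is optimal even for approximate embeddings.

\begin{theorem}\label{thm:robust}
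For all $\eta\in(0,1)$ and $\kappa\ge1$ there are $\eps_0,C>0$ with the following property. Suppose that $d\le m\le\kappa d$ and $Cd\le n\le(1-\eta)Nd^2/2$. Fix any positions and draw a Gaussian training set. With high probability, every choice of values has distortion more than $\eps_0$ on at least $\eta N/2$ of the training matrices.
\end{theorem}

\paragraph{A Geometric Formulation.}
Let $\M=(\R^{m\times d})^N$, with the Frobenius inner product. Matrix operations on $Y=(Y_1,\dots,Y_N)\in\M$ act on each component. \emph{Row $b$} of $Y$ is the concatenation $y_b\in\R^D$ of the $b$-th rows of the components. Define
\[
\op Y=\max_i\op{Y_i},\qquad \row Y=\max_b\norm{y_b}/\sqrt N ,
\]
so that $\row Y\le\op Y$. Let $\cO=\{O\in\M:O_i^\top O_i=I\text{ for all }i\}$.

For $O\in\cO$, the map $\Pi_OY=O\sym(O^\top Y)$ is an orthogonal projection of rank $Nd(d+1)/2$. We call the elements of its kernel \emph{tangent at $O$}. If $H$ is tangent at $O$, then
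\[
\Ret(O,H)=(O+H)(I+H^\top H)^{-1/2}
\]
lies in $\cO$.

In the setting of Theorem~\ref{thm:main}, put $\ell_0=Nd^2/(2m)$ and $\eta=d^{-c_0}$. By a Chernoff bound, with high probability every bucket has at least $\lceil\ell_0\rceil+\lceil\eta\ell_0/2\rceil$ elements. Fix such positions. From bucket $b$ take $\lceil\ell_0\rceil$ rows of $A$ to form a matrix $X_b$, and $\lceil\eta\ell_0/2\rceil$ further rows to form a \emph{reserve} $X_b'$. Let $\bar X_b$ be the two stacked together. All other rows receive the value zero. For large $d$ the matrix $\bar X_b$ has at most $0.57D$ rows, so by (G1), with high probability,
\begin{equation}\label{eq:sv}
\text{the singular values of every }\bar X_b\text{ lie in }[1/5,\,2].
\end{equation}

As the values vary, $(SA_1,\dots,SA_N)$ ranges over the subspace
\[
\cV=\{Y\in\M:\ y_b\text{ is in the row span of }\bar X_b\text{ for all }b\}.
\]
It suffices to find $O\in\cO$ with $O\Sigma^{1/2}\in\cV$. The corresponding sketch has $(SA_i)^\top SA_i=\Sigma_i$, and multiplying it by $\sqrt{n/D}$ makes it exact.

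\begin{algorithm}[t]
\caption{\textsc{Exact-Values}}\label{alg}
\begin{algorithmic}[1]
\State $\delta\gets d^{-1/10}$, $k\gets\lceil d^{1/5}\rceil$; draw $O^{(0)}$ uniformly from $\cO$; $p_{b,0}\gets e_1$ for all $b$
\For{$j=0,\dots,k-1$}\Comment{random walk}
 \For{each bucket $b$}
  \If{$j\ge1$}
   \State $q_{b,j}\gets$ row $b$ of $-\Pi^{(j-1)}G^{(j-1)}$, orthonormalized against $q_{b,1},\dots,q_{b,j-1}$
   \State $p_{b,j}\gets X_bq_{b,j}$, orthonormalized against $p_{b,0},\dots,p_{b,j-1}$
  \EndIf
  \State $Q_{b,j}\gets$ projection onto the span of $q_{b,1},\dots,q_{b,j}$; draw $\zeta_{b,j}\sim N(0,I_D/D)$
  \State row $b$ of $G^{(j)}\gets\sqrt N\big((I-Q_{b,j})X_b^\top p_{b,j}+Q_{b,j}\zeta_{b,j}\big)$
 \EndFor
 \State $\Pi^{(j)}\gets\Pi_{O^{(j)}}$; $H^{(j)}\gets(I-\Pi^{(j)})G^{(j)}$; $O^{(j+1)}\gets\Ret(O^{(j)},\sqrt\delta H^{(j)})$
\EndFor
\State $O\gets O^{(k)}$; $H\gets0$
\For{$O(\log(n/\eps))$ rounds}\Comment{correction}
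 \State among the $\Delta$ tangent at $O$ with $\Ret(O,H)\Sigma^{1/2}+\Delta\in\cV$, minimize $\op\Delta$ within a factor $2$
 \State $H\gets H+\Delta$
\EndFor
\State \Return $\sqrt{n/D}$ times the values that realize the projection of $\Ret(O,H)\Sigma^{1/2}$ onto $\cV$
\end{algorithmic}
\end{algorithm}

\paragraph{The Algorithm.}
Here is the idea behind the walk. If we combine the rows of bucket $b$ with coefficients proportional to $X_bq$, we get fresh Gaussian noise plus a shift of relative length $\sqrt{\ell_0/D}$ in the direction $q$ of our choice. The non-tangent part of a Gaussian increment has rows of relative length $\sqrt{d/(2m)}$. These two numbers are equal, so each step can cancel the non-tangent part of the previous one.

Two lemmas describe the point $O=O^{(k)}$ at which the walk stops. They are proved in Appendices~\ref{app:walk} and~\ref{app:trans}. We write $a\lesssim b$ for $a\le Cd^{Cc_0}b$, where $C$ is an absolute constant that does not depend on $c_0$. This absorbs fixed powers of $m/d$ and $1/\eta$.

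\begin{lemma}\label{lem:walk}
With high probability there is $T\in\cV$ with $\row{O-T}\lesssim d^{-1/40}$.
\end{lemma}

\begin{lemma}\label{lem:trans}
With high probability, for every $Z\in\M$ there is $\Delta$ tangent at $O$ such that $Z+\Delta\in\cV$ and $\op\Delta\lesssim\row Z$.
\end{lemma}

The choice of norms in Lemma~\ref{lem:trans} matters. The walk only makes each row of the error small, and the total Frobenius error may be large. The lemma turns this weak bound into a correction of small operator norm, which is what controls the nonlinearity.

\subsection{Optimizing the Positions}

Learned positions do not lower the threshold for exactness, and neither do additional rows. The two theorems below are proved in Appendix~\ref{app:pos}.

\begin{theorem}\label{thm:none}
Suppose that $n<Nd(d+1)/2$. For Lebesgue-almost every $(A_1,\dots,A_N)$, no \CS-type sketch with at most $n-2d$ rows is exact for all the $A_i$, whatever its positions and values.
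\end{theorem}

What learned positions do provide is a guarantee for every incoherent matrix.

\begin{theorem}\label{thm:worst}
If all leverage scores of $A\in\R^{n\times d}$ are at most $2/(d+1)$, then an exact \CS-type sketch for $A$ with $d$ rows exists and can be found in polynomial time. Conversely, let $d\ge2$, $n=\binom{d+1}2-1$ and $\nu>d/n$. Then some $A\in\R^{n\times d}$ with leverage scores at most $\nu$ has no exact \CS-type sketch with at most $n-2d$ rows.
\end{theorem}

Exactness is additive over disjoint sets of rows. Hence Theorems~\ref{thm:main} and~\ref{thm:worst} combine with the heavy-row oracle of~\cite{LLW21}. If a set $J$ of rows is stored verbatim and the remaining matrix satisfies the hypotheses of either theorem, then $|J|+d$ rows give distortion zero.

\section{Hessian Sketch}\label{sec:ihs}

To minimize $\frac12\norm{Bx-y}^2$ over a closed convex set $\mathcal C$, the iterative Hessian sketch repeats
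\[
x_{t+1}=\argmin_{x\in\mathcal C}\ \tfrac12\norm{SB(x-x_t)}^2-\langle B^\top(y-Bx_t),x-x_t\rangle .
\]
With an exact sketch it reaches the optimum $x^*$ in one step. The norm bound in Theorem~\ref{thm:main} extends the benefit to unseen inputs. The proof is in Appendix~\ref{app:ihs}.

\begin{corollary}\label{cor:ihs}
Let $S$ be the exact sketch of Theorem~\ref{thm:main}, and let $U_i$ be an orthonormal basis matrix for the column space of $A_i$. Let $B$ have the same column space as $U_i+\sigma Z$, where $\sigma$ is below an absolute constant and $Z$ has fresh i.i.d.\ $N(0,1/n)$ entries. With probability $1-e^{-\Omega(d)}$ over $Z$, the distortion of $S$ on $B$ is $O(\sigma)$. In that case, for every $\mathcal C$ and $y$,
\[
\norm{B(x_{t+1}-x^*)}\le O(\sigma)\,\norm{B(x_t-x^*)} .
\]
\end{corollary}

Thus one sketch with $d$ rows serves a mixture of about $2n/d^2$ unrelated clusters of inputs, without being told which cluster an input comes from. The column space of $B$ is marginally uniform. A sketch that ignores the training set therefore needs $\Omega(\min\{n,d/\sigma^2\})$ rows for the same distortion~\cite{NN14}.

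The theorem also quantifies overfitting. On an independent Gaussian test matrix, the learned sketch is subject to the oblivious lower bound, although its training loss is zero. So with fewer than about $2n/d^2$ samples, a perfect training loss is no evidence of generalization.

\section{Conclusion}

For Gaussian data, the values of a \CS{} can be trained to preserve $N$ Hessians exactly, in polynomial time, essentially as soon as the unknowns outnumber the equations. Random positions and $d$ rows already attain this capacity. We have not shown that gradient descent, the method used in~\cite{LLW21}, finds these values. It is also open whether random positions attain the threshold for all incoherent matrices, and whether Theorem~\ref{thm:main} extends to much larger $m$.

\appendix

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

We begin with an identity. If $G\in\M$ has i.i.d.\ $N(0,1)$ entries and $O\in\cO$ is fixed, then each $O_i^\top G_i$ is a standard Gaussian $d\times d$ matrix. Hence
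\begin{equation}\label{eq:normal}
\E\norm{(\Pi_OG)_b}^2=\tfrac{d+1}2\norm{o_b}^2 .
\end{equation}

\paragraph{The walk is driven by independent noise.}
The vector $p_{b,j}$ is a unit vector orthogonal to the earlier $p$'s, and it is determined before $X_b^\top p_{b,j}$ is revealed. By (G2), conditionally on the past,
\[
(I-Q_{b,j})X_b^\top p_{b,j}\sim N\big(0,(I-Q_{b,j})/D\big),
\]
independently over $b$. Therefore $G^{(j)}$ has i.i.d.\ $N(0,1/d)$ entries. It is independent of everything computed before it, including $O^{(j)}$ and all $q_{b,s}$ with $s\le j$.

The update of $O^{(j)}$ commutes with rotating its components from the left, so every $O^{(j)}$ is uniform on $\cO$. Its squared row norms are sums of $N$ independent $\mathrm{Beta}(\frac d2,\frac{m-d}2)$ variables (equal to $1$ if $m=d$). The standard tail bound for these, (G1), and a union bound give, with high probability,
\begin{equation}\label{eq:regular}
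\op{G^{(j)}}\le3\sqrt{m/d}\quad(j<k),\qquad
\norm{o^{(j)}_b}^2=(1\pm d^{-2/5})\frac Dm\quad(j\le k,\ b\le m).
\end{equation}

\paragraph{Each step cancels the previous non-tangent part.}
Let $Y^{(j)}\in\cV$ have rows $\sqrt NX_b^\top p_{b,j}$, so that $Y^{(0)}=G^{(0)}$. We claim that, with high probability, for $1\le j<k$,
\begin{equation}\label{eq:cancel}
Y^{(j)}=G^{(j)}-\Pi^{(j-1)}G^{(j-1)}+E^{(j)},\qquad\row{E^{(j)}}=O(d^{-2/5}).
\end{equation}
Fix $b$ and drop it from the subscripts. Let $\xi$ be the component of $Xq_j$ orthogonal to $p_0,\dots,p_{j-1}$, so that $p_j=\xi/\norm\xi$. For $s<j$, the vector $Xq_s$ lies in the span of $p_0,\dots,p_s$ and is thus orthogonal to $p_j$. It follows that $Q_jX^\top p_j=\norm\xi\, q_j$.

Let $y$ be row $b$ of $-\Pi^{(j-1)}G^{(j-1)}/\sqrt N$. Then row $b$ of $E^{(j)}/\sqrt N$ equals
\[
\norm\xi\, q_j-Q_j\zeta_j-y .
\]
Since $q_j$ is the unit vector along $(I-Q_{j-1})y$, the norm of this row is at most
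\[
\big|\norm\xi-\norm y\big|+2\norm{Q_{j-1}y}+\norm{Q_j\zeta_j}.
\]
Each of $\xi$, $y$, $Q_{j-1}y$ and $Q_j\zeta_j$ is, given the relevant past, a centered Gaussian vector with covariance at most $I/D$. Their mean squared norms are as follows.
\begin{itemize}
\item For $\xi$ it is $(\lceil\ell_0\rceil-j)/D$, by (G2).
\item For $y$ it is $(1\pm O(d^{-2/5}))\,\ell_0/D$, by \eqref{eq:normal} and \eqref{eq:regular}.
\item For the last two it is at most $k/D=O(d^{-4/5})$.
\end{itemize}
Apply (G1) with $t=d^{1/10}$ and take a union bound over $b$ and $j$. This proves \eqref{eq:cancel}.

\paragraph{The walk forgets its starting point.}
Complete $O_i^{(j)}$ to an orthonormal basis of $\R^m$. In this basis $H_i^{(j)}$ is a skew-symmetric Gaussian block stacked on an i.i.d.\ Gaussian block. Consequently
\[
\E\big[H^{(j)\top}H^{(j)}\mid\text{past}\big]=\mu I,\qquad \mu=\frac{m-(d+1)/2}{d}\in\Big[\frac13,\frac md\Big].
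\]
Put $\lambda=1-\mu\delta/2$, so that $\sum_{j\ge0}\lambda^j\le6/\delta$. Expanding $\Ret$ and using \eqref{eq:regular},
\[
O^{(j+1)}=\lambda O^{(j)}+\sqrt\delta H^{(j)}-\tfrac\delta2O^{(j)}\big(H^{(j)\top}H^{(j)}-\mu I\big)+R^{(j)},\qquad\op{R^{(j)}}\lesssim\delta^{3/2}.
\]
Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
O^{(k)}=\sqrt\delta\sum_{j<k}\lambda^{k-1-j}H^{(j)}-M+R,
\end{equation}
where $\op R\lesssim\lambda^k+\sqrt\delta\lesssim\sqrt\delta$ and
\[
M=\frac\delta2\sum_{j<k}\lambda^{k-1-j}O^{(j)}\big(H^{(j)\top}H^{(j)}-\mu I\big).
\]

Each row of $M$ is a sum of martingale differences. By (G1), the $j$-th difference has $L^{80}$ norm $\lesssim\delta\lambda^{k-1-j}\sqrt N$. Burkholder's inequality for Hilbert space martingales says that $\norm{\sum_j\xi_j}_{L^p}\le C_p(\sum_j\norm{\xi_j}_{L^p}^2)^{1/2}$ for $p\ge2$. So each row of $M$ has $L^{80}$ norm $\lesssim\sqrt{\delta N}$. By Markov's inequality, $\row M\lesssim\delta^{1/4}$ except with probability at most $m\delta^{20}=m/d^2=o(1)$.

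Finally, let $T=\sqrt\delta\sum_{j<k}\lambda^{k-1-j}Y^{(j)}\in\cV$. By \eqref{eq:cancel},
\begin{align*}
T-\sqrt\delta\sum_{j<k}\lambda^{k-1-j}H^{(j)}
={}&\sqrt\delta\,\Pi^{(k-1)}G^{(k-1)}-\sqrt\delta(1-\lambda)\sum_{j<k-1}\lambda^{k-2-j}\Pi^{(j)}G^{(j)}\\
&+\sqrt\delta\sum_{1\le j<k}\lambda^{k-1-j}E^{(j)} .
\end{align*}
The first two terms have operator norm $\lesssim\sqrt\delta$. The third has row norm $O(\delta^{-1/2}d^{-2/5})$. Comparing with \eqref{eq:unroll} gives $\row{O^{(k)}-T}\lesssim\delta^{1/4}=d^{-1/40}$. \qed

\section{Proof of Lemma~\ref{lem:trans}}\label{app:trans}

For $Y\in\M$, let
\[
\phi(Y)=\max\{\langle\Delta,Y\rangle:\ \Delta\text{ tangent at }O,\ \op\Delta\le1\}.
\]
We will show that, with high probability,
\begin{equation}\label{eq:dual}
\sum_b\norm{y_b}\ \lesssim\ \sum_b\norm{\bar X_by_b}+\frac{\phi(Y)}{\sqrt N}\qquad\text{for all }Y\in\M .
\end{equation}
This implies the lemma by duality. After multiplication by $\sqrt N$, the left side is the support function of the ball $\{Z:\row Z\le1\}$. The right side is the support function of the compact convex set of all $T-\Delta$, where $T$ has rows $\bar X_b^\top w_b$ with $\norm{w_b}\le\sqrt N$, and $\Delta$ is tangent with $\op\Delta\le1$. So a dilate of the second set contains the first.

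The point $O$ depends on the matrices $X_b$, but only through a few products with each. Split $y_b=y_b^\parallel+y_b^\perp$, where $y_b^\parallel=Q_{b,k-1}y_b$. We bound the two parts separately.

\paragraph{Unexplored directions.}
Condition on the whole walk, assuming \eqref{eq:regular}, and on all vectors $\bar X_bq_{b,j}$. Project $\bar X_by_b$ onto the orthogonal complement of these vectors and of the $p_{b,j}$ padded with zeros. This removes $\bar X_by_b^\parallel$ and fewer than $2k$ dimensions. By (G2),
\[
\norm{\bar X_by_b}\ge\norm{\Gamma_by_b^\perp}/\sqrt D ,
\]
where the $\Gamma_b$ are independent standard Gaussian matrices with $\ell_1\ge(1+\eta/4)\ell_0$ rows.

Let $\gamma_b\in\R$, $g_b\in\R^D$ and $f_b\in\R^{\ell_1}$ be independent standard Gaussians. For $\norm Y_F=1$ and unit vectors $z_1,\dots,z_m\in\R^{\ell_1}$, define
\begin{align*}
\Phi(Y,z)&=\sum_b\big(\langle z_b,\Gamma_by_b^\perp\rangle+\gamma_b\norm{y_b^\perp}\big),\\
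\Psi(Y,z)&=\sum_b\big(\langle g_b,y_b^\perp\rangle+\norm{y_b^\perp}\langle f_b,z_b\rangle\big).
\end{align*}
At the points $(Y,z)$ and $(\tilde Y,\tilde z)$, the covariance of $\Phi$ exceeds that of $\Psi$ by
\[
\sum_b\big(\norm{y_b^\perp}\norm{\tilde y_b^\perp}-\langle y_b^\perp,\tilde y_b^\perp\rangle\big)\big(1-\langle z_b,\tilde z_b\rangle\big).
\]
This is nonnegative and vanishes if $Y=\tilde Y$, so (G3) applies.

Let $G\in\M$ have rows $g_b$. Write $G^n=\Pi_OG$ and $G^t=G-G^n$. Then
\[
\max_z\Psi(Y,z)=\sum_b\norm{f_b}\norm{y_b^\perp}+\sum_b\langle g_b^n,y_b^\perp\rangle+\langle G^t,Y\rangle-\sum_b\langle g_b^t,y_b^\parallel\rangle .
\]
By (G1), \eqref{eq:normal} and \eqref{eq:regular}, with high probability $\op{G^t}\le6\sqrt m$ and, for all $b$,
\[
\norm{f_b}\ge\sqrt{\ell_1}-\theta,\qquad
\norm{g_b^n}\le\sqrt{\ell_0}+\theta,\qquad
\norm{Q_{b,k-1}g_b^t}\le\theta,\qquad
|\gamma_b|\le\theta,
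\]
where $\theta=2d^{-1/4}\sqrt D$. On this event, for all $Y$,
\[
\max_z\Psi(Y,z)\ge\big(\sqrt{\ell_1}-\sqrt{\ell_0}-2\theta\big)\sum_b\norm{y_b^\perp}-6\sqrt m\,\phi(Y)-\theta\sum_b\norm{y_b^\parallel}.
\]
By (G3), the same bound holds with high probability for
\[
\max_z\Phi(Y,z)=\sum_b\big(\norm{\Gamma_by_b^\perp}+\gamma_b\norm{y_b^\perp}\big).
\]
Divide by $\sqrt D$ and use homogeneity in $Y$. We obtain
\begin{equation}\label{eq:perp}
\sum_b\norm{\bar X_by_b}\ \ge\ a_1\sum_b\norm{y_b^\perp}-6\sqrt{\frac md}\,\frac{\phi(Y)}{\sqrt N}-2d^{-1/4}\sum_b\norm{y_b^\parallel},
\end{equation}
where $a_1=(\sqrt{\ell_1}-\sqrt{\ell_0}-3\theta)/\sqrt D=\Omega(\eta\sqrt{d/m})$.

\paragraph{Explored directions.}
The walk never reads the reserve $X_b'$. Its restriction to the range of $Q_{b,k-1}$ is therefore a Gaussian matrix with $\lceil\eta\ell_0/2\rceil$ rows and fewer than $k$ columns. By (G1), with high probability its least singular value is at least some $a_2=\Omega(\sqrt{\eta d/m})$, for all $b$. Together with \eqref{eq:sv}, this gives
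\begin{equation}\label{eq:par}
\norm{\bar X_by_b}\ge\norm{X_b'y_b}\ge a_2\norm{y_b^\parallel}-2\norm{y_b^\perp}.
\end{equation}

Sum \eqref{eq:par} over $b$, multiply by $a_1/4$, and add the result to \eqref{eq:perp}. The coefficient of $\sum_b\norm{y_b^\perp}$ becomes $a_1/2$. That of $\sum_b\norm{y_b^\parallel}$ becomes $a_1a_2/4-2d^{-1/4}$, which is at least $a_1a_2/8$ when $c_0$ is small. This proves \eqref{eq:dual}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the event where \eqref{eq:sv}, \eqref{eq:regular} and both lemmas hold, and where $\op{\Sigma^{1/2}-I}=O(d^{-1/2})$. Define the seminorm
\[
|Z|=\min_{T\in\cV}\row{Z-T}\le\op Z .
\]
Apply Lemma~\ref{lem:trans} to $Z-T$ for the minimizing $T$. This gives a number $L$ with $1\le L\lesssim1$ such that every $Z$ admits a tangent $\Delta$ with $Z+\Delta\in\cV$ and $\op\Delta\le L|Z|$.

For $H$ tangent at $O$, put $F(H)=\Ret(O,H)\Sigma^{1/2}$. Lemma~\ref{lem:walk} gives $|F(0)|\lesssim d^{-1/40}$. Expand $(I+H^\top H)^{-1/2}$ as a power series. This shows that there is an absolute constant $C_1\ge1$ such that
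\begin{equation}\label{eq:lin}
\op{F(H')-F(H)-(H'-H)}\le C_1\rho\,\op{H'-H}
\end{equation}
whenever $\op H$, $\op{H'}$ and $\op{\Sigma^{1/2}-I}$ are at most $\rho\le1/2$. Take $\rho=1/(4C_1L)$. If $c_0$ is small enough and $d$ is large, then $\op{\Sigma^{1/2}-I}\le\rho$ and $4L|F(0)|\le\rho$.

Let $H_0=0$ and $H_{t+1}=H_t+\Delta_t$ be the iterates of the correction phase. We claim that
\[
|F(H_t)|\le2^{-t}|F(0)|\qquad\text{and}\qquad\op{H_t}\le4L|F(0)|\qquad\text{for all }t.
\]
Suppose this holds up to time $t$. Then $\op{\Delta_s}\le2L\,2^{-s}|F(0)|$ for $s\le t$, which gives the bound on $H_{t+1}$. Since $F(H_t)+\Delta_t\in\cV$, inequality \eqref{eq:lin} yields
\[
|F(H_{t+1})|\le C_1\rho\op{\Delta_t}\le\tfrac12|F(H_t)| .
\]
This proves the claim. Hence $H_t$ converges to a tangent $H$ with $F(H)\in\cV$, and $F(H)$ gives an exact sketch.

We next bound the values. We have $\op{F(H)-O}\lesssim d^{-1/40}$. By \eqref{eq:regular}, for small $c_0$ every row of $F(H)$ has norm at most $2\sqrt{D/m}$. By \eqref{eq:sv}, the values that realize it have norm at most $10\sqrt{D/m}$ in each bucket. The rows of $S$ have disjoint supports, so after scaling by $\sqrt{n/D}$ we get $\op S\le10\sqrt{n/m}$.

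It remains to bound the running time. After $t$ rounds, $F(H_t)$ is within Frobenius distance $\sqrt{mN}\,2^{-t}$ of $\cV$. The returned sketch then has distortion $O(\sqrt{mN}\,2^{-t})$. Each round minimizes an operator norm over an explicit affine space within a factor $2$, which is a convex problem solvable in polynomial time. The walk consists of $k$ steps of linear algebra. \qed

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Fix a set of $N'>(1-\eta/2)N$ training matrices, and let $D'=N'd$. Then $n\le(1-\eta/2)N'd^2/2$. Define $\M$ and $\cO$ for these matrices only. Define $\cV$ using the row span $V_b\subseteq\R^{D'}$ of all rows in bucket $b$. The $V_b$ are independent uniformly random subspaces, and $\dim\cV\le n$. Distances in $\M$ are Frobenius distances.

Suppose that some values give distortion at most $\eps$ on all these matrices. If $n\ge Cd$ with $C=C(\eps)$ large, then with high probability all singular values of all the matrices $\sqrt{D/n}\,SA_i$ lie in $1\pm3\eps$. Thus some point of $\cO$ is within $3\eps\sqrt{D'}$ of $\cV$. So
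\[
\mathcal E=\{O\in\cO:\dist(O,\cV)\le4\eps\sqrt{D'}\}
\]
contains a ball of radius $\eps\sqrt{D'}$ in $\cO$. We show that $\mathcal E$ is too small on average for this to be likely.

\paragraph{Volume of a ball.}
The manifold $\cO$ has dimension $r=mD'-N'd(d+1)/2$. Give it the quotient metric from the product of $N'$ orthogonal groups with the Frobenius metric. It then has nonnegative curvature and at most $2^{N'}$ components, each of diameter at most $\pi\sqrt{mN'}$. Its distances dominate Frobenius distances. By the Bishop--Gromov inequality, the ball above has uniform measure at least
\[
2^{-N'}\big(\eps/(\pi\sqrt\kappa)\big)^{r}.
\]

\paragraph{Expected volume of $\mathcal E$.}
Let $G\in\M$ have i.i.d.\ $N(0,1/m)$ entries, with polar decomposition $G=OP$. Then $O$ is uniform and independent of $P$. With probability at least $2^{-N'}$ we have $\op P\le3$, and in that case $\norm{g_b}\le3\norm{o_b}$ for all $b$. The law of the distance from a fixed vector to $V_b$ depends only on the length of the vector, and scales linearly with it. Therefore
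\[
\Pr\{\dist(O,\cV)\le4\eps\sqrt{D'}\}\le2^{N'}\Pr\{\dist(G,\cV)\le12\eps\sqrt{D'}\}.
\]
The variable $m\dist(G,\cV)^2$ is chi-squared with $s\ge mD'-n\ge mD'/2$ degrees of freedom. We have $\Pr\{\chi_s^2\le x\}\le(ex/s)^{s/2}$. So for $\eps\le1/28$ the last probability is at most $(28\eps)^{mD'-n}$.

By Markov's inequality, the probability that $\mathcal E$ contains such a ball is at most
\[
4^{N'}\big(\pi\sqrt\kappa/\eps\big)^{r}(28\eps)^{mD'-n}\ \le\ \big(C_\kappa\,\eps^{\eta/4}\big)^{N'd^2},
\]
where $C_\kappa$ depends only on $\kappa$. Here we used $mD'-n-r\ge\eta N'd^2/4$. Choose $\eps=\eps_0\le1/28$ so that $C_\kappa\eps_0^{\eta/4}\le1/2$. A union bound over the at most $2^N$ sets of training matrices finishes the proof. \qed

\section{Proofs of Theorems~\ref{thm:none} and~\ref{thm:worst}}\label{app:pos}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Fix the positions and values. The symmetric matrix $W=S^\top S-I$ has rank $r\ge n-m\ge2d$. We bound the dimension of $\{B\in\R^{n\times d}:B^\top WB=0\}$.

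Modulo the kernel of $W$, the columns of $B$ lie in $\R^r$, where the form is nondegenerate. Suppose they span a space of dimension $j$ there. On $j$ independent columns, the $j(j+1)/2$ equations have independent gradients. The other columns are determined by $j(d-j)$ coefficients. So this stratum has dimension at most
\[
(n-r)d+jr-j(j+1)/2+j(d-j).
\]
Passing from $j-1$ to $j$ changes this by $r+d+1-3j>0$. The maximum is thus at $j=d$, where it equals $nd-d(d+1)/2$.

Now let the $n$ values vary. The algebraic set of all $(v,A_1,\dots,A_N)$ for which the sketch is exact has dimension at most $n+N(nd-d(d+1)/2)<Nnd$. Its projection to the training matrices has measure zero. There are only finitely many choices of positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Assume that $A^\top A=I$, and let $a_1,\dots,a_n$ be the rows of $A$. Suppose a set $F$ of rows spans a subspace of codimension $c$, and let $P$ project onto its orthogonal complement. Then
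\[
c=\sum_i\norm{Pa_i}^2\le\frac{2(n-|F|)}{d+1},\qquad\text{so}\qquad n-|F|\ge\binom{c+1}2 .
\]
Consider unions $I_1\cup\dots\cup I_d$, where $I_j$ is a linearly independent set of at most $j$ rows. By the matroid union theorem~\cite[Chapter 42]{Sch03}, a largest such union can be found in polynomial time, and its size is
\[
\min_F\Big(n-|F|+\sum_{j=1}^d\min\{j,d-c\}\Big)=\min_F\Big(n-|F|+\binom{d+1}2-\binom{c+1}2\Big)\ge\binom{d+1}2 .
\]
So the sets $I_j$ are disjoint and $|I_j|=j$.

For $j=1,\dots,d$ in turn, the span of $I_j$ contains a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$. (This greedy step is familiar from orthogonal vector coloring~\cite{HPS10}.) Place $I_j$ in bucket $j$, with the coefficients of $u_j$ as values, and give the other rows the value zero. Then $SA$ is an orthogonal matrix, so $S$ is exact.

For the converse, start from an $n\times d$ matrix whose leverage scores all equal $d/n$. Such a matrix exists for all $n\ge d$. Leverage scores are continuous, so the claim follows from Theorem~\ref{thm:none} with $N=1$, applied to a small generic perturbation.
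\end{proof}

\section{Proof of Corollary~\ref{cor:ihs}}\label{app:ihs}

The rows of $S$ are orthogonal and have norm at most $10\sqrt{n/m}$. By (G1), with probability $1-e^{-\Omega(d)}$ we have $\op{SZ}\le30$ and $\op Z\le3$. Both $U_i$ and $SU_i$ have orthonormal columns. Hence, for all $x$,
\[
\norm{S(U_i+\sigma Z)x}=(1\pm30\sigma)\norm x\qquad\text{and}\qquad\norm{(U_i+\sigma Z)x}=(1\pm3\sigma)\norm x .
\]
So the distortion on $B$ is some $\eps=O(\sigma)$.

The rest is the argument of~\cite{PW16}. Put $e_t=x_t-x^*$. Adding the first-order optimality conditions for $x_{t+1}$ and for $x^*$ gives
\[
\norm{SBe_{t+1}}^2\le\big\langle Be_{t+1},(S^\top S-I)Be_t\big\rangle .
\]
Therefore $(1-\eps)^2\norm{Be_{t+1}}\le3\eps\norm{Be_t}$. \qed

\end{document}
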